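\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\ind}{\mathbf{1}}

\title[Mean-Field Games of Optimal Stopping with Rank-Dependent Rewards]{Strong Randomized Equilibria in Mean-Field Games of Optimal Stopping with Rank-Dependent Rewards and Common Noise}
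\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider mean-field games of optimal stopping in which the terminal reward depends on the rank of the agent, that is, on the mass of agents who stop before her or together with her. Such rewards are discontinuous both in time and in the mean-field term. We prove two existence theorems for strong randomized equilibria. Each contains the theorem of Ferrari and Pajola, which treats continuous rewards and a common noise generated by a countable partition. The first theorem assumes that the agent's information and the common noise satisfy an absolute continuity condition. It also assumes that, at each date, either the rank is irrelevant, or every agent has a strict first- or last-mover advantage whose direction she knows beforehand, or the agents share a prize function of arbitrary continuous shape. The last alternative requires uniform tie-breaking, a public common noise and no news at that date. In the second theorem the common noise and the information are arbitrary. There the rank advantage, if any, is strict and has one direction for all agents, and the rewards are Lasry--Lions monotone apart from a continuous dependence on a coarse part of the noise. Three examples show how existence can fail outside our assumptions on ties.
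\end{abstract}

\maketitle

\noindent\textbf{Keywords}: mean-field game of optimal stopping, rank-dependent reward, tie-breaking, randomized stopping time, common noise

\smallskip
\noindent\textbf{AMS subject classification}: 91A16, 60G40, 91A55, 93E20

\section{Introduction}

Mean-field games, which originate in \cite{HMC} and \cite{LL}, describe strategic interaction in a population so large that a single agent has no influence on it. In a mean-field game of optimal stopping the only decision of an agent is when to leave. If the population is exposed to a common noise, represented by a $\sigma$-algebra $\G$, the distribution $m$ of the exit times is random. An equilibrium is called strong when it lives on the given probability space and $m$ is $\G$-measurable.

He, Tan and Zou \cite{HTZ} obtained strong $\varepsilon$-equilibria when $\G$ is generated by a countable partition. For the same class of noises, Ferrari and Pajola \cite{FP} proved that an exact strong equilibrium exists in randomized stopping times. They assume that the rewards are functions of an auxiliary continuous process, that the terminal reward is bounded, and that it is continuous in $m$ for the weak topology, uniformly in time.

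The continuity assumption rules out the interaction that is typical of games of timing. In a run, a race or a war of attrition, an agent who stops at time $t$ is paid according to her rank $m([0,t])$, with some convention for ties. The rank is continuous neither in $t$ nor in $m$. Atoms of $m$ cannot be neglected, since rushes do occur in equilibrium (see \cite{ASP}). Moreover, along a sequence of approximate equilibria, agents who stop at distinct times may merge into one atom, and their rewards then jump in the limit.

This paper extends the theorem of \cite{FP} to such games. We let the terminal reward depend on the pair $(m([0,t)),m([0,t]))$, besides depending continuously on the whole of $m$. The rewards are general random functions, so that agents may be heterogeneous and privately informed, and no Markov property is required.

Our main result is Theorem \ref{thm_main}. It replaces the countable partition by an absolute continuity condition in the spirit of Milgrom and Weber \cite{MW}, which also admits a Brownian common noise seen through the drift of a noisy private signal. It needs neither the auxiliary process nor bounded rewards. It yields an exact strong randomized equilibrium, for the prescribed tie-breaking rule, provided that each date is of one of three kinds.
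\begin{itemize}
\item The rank is irrelevant, as it is at all dates in \cite{FP}.
\item Every agent strictly prefers to be earlier, or strictly prefers to be later, and knows which before that date. Both kinds of agents may be present.
\item Up to a private positive affine transformation, the agents share one prize function, and ties are broken uniformly. This function is only assumed to be continuous, and it may have any number of peaks and flat parts. Here the common noise must be public and no news may be released at that date.
\end{itemize}
Examples \ref{ex_1}--\ref{ex_3} show that, in the third case, none of the requirements of a shared prize, a public noise and no news can be deleted. They also show that weak preferences are not enough in the second case.

The proof starts from equilibria on finite time grids. In the limit we keep track of each agent's rank as well as her exit time, and so obtain an endogenous order of service inside every atom. We then bound the realized reward, path by path, by a reward that a deviating agent can secure on fine grids. The bound must be an equality, and this forces the endogenous order to pay the same as the prescribed rule. The plan of passing through an endogenous sharing rule comes from the theory of discontinuous games and auctions (see \cite{SZ} and \cite{JS}), as does the idea of securing a payoff (see \cite{Reny} and \cite{OS}). The additional difficulty here is that deviations must be stopping times, whereas the position of the best place in a rush is random.

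Our second result, Theorem \ref{thm_mono}, allows any common noise and any information, including a fully observed Brownian motion. In exchange, the rank advantage must be strict and of one direction whenever the rank matters. The rewards must also be monotone in the sense of Lasry and Lions once their dependence on a coarse part of the noise, such as a countable partition, is frozen. When the coarse part is the whole noise and the rank is irrelevant, the monotonicity is void and we again recover \cite{FP}. The result covers preemption games with a smooth, convex and strictly decreasing prize (Corollary \ref{cor_convex}). Its proof adapts the method of Minty \cite{Minty} and Brezis \cite{Brezis} to discontinuous rewards.

We now comment on related work. Carmona, Delarue and Lacker \cite{CDL} construct strong equilibria under strategic complementarity and weak equilibria under continuity. Their Proposition 3.7 shows that a reward given by a differentiable function of $m([0,t])$ has their complementarity property only if it is constant. Other approaches to mean-field games of optimal stopping are found in \cite{Nutz}, \cite{Bertucci} and \cite{BDT}. The recent paper \cite{CDD} obtains randomized equilibria without common noise, with a terminal reward that sees the law of the exit times through a smooth convolution. Rank-dependent stopping rewards are analyzed in \cite{ASP} for identical players with deterministic single-peaked payoffs. In \cite{BCZ} players are ranked by hitting times of controlled diffusions, which have no atoms, while in \cite{NZ} they are ranked by the level at which they stop a Brownian motion. We are not aware of an earlier general existence theorem for stochastic mean-field stopping games in which the terminal reward depends on the rank of the stopping time.

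Two limitations should be stated. We make no claim for an arbitrary common noise without monotonicity. We also do not cover the specific bank-run model of \cite{CDL}, whose prize has flat parts and whose signal violates our absolute continuity condition.

Section \ref{sec_problem} sets up the game. Section \ref{sec_ac} contains the main theorem and the examples, and Section \ref{sec_mono} treats a general common noise. Appendix \ref{app_known} lists the classical results that we use, and Appendix \ref{app_proofs} contains two auxiliary proofs.

\section{Formulation of the problem}\label{sec_problem}

\subsection{Preliminaries and notation}
Fix a horizon $T\in(0,+\infty]$ and a discount rate $\rho>0$, and regard $[0,T]$ as a compact metric space. We work on a complete probability space $(\Omega,\F,\pr)$. The information of the representative agent is a right-continuous and complete filtration $(\F_t)_{t\in[0,T]}$. We write $\F_{t-}:=\bigvee_{s<t}\F_s$ and $\F_{0-}:=\F_0$, and we call $\mathcal S$ the set of $[0,T]$-valued stopping times.

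The common noise is a $\sigma$-algebra $\G\subseteq\F$ containing the null sets. The space $\M$ of $\G$-measurable random probability measures on $[0,T]$ carries the metrizable topology of weak convergence in probability. For a compact metric space $K$, let $\LL^1(C(K))$ be the Banach space of $\F$-measurable random elements $Z$ of $C(K)$ with $\|Z\|:=\E[\sup_K|Z|]<\infty$.

A \emph{randomized stopping time} is described by its distribution function, which is an adapted, non-decreasing, right-continuous process $A$ with $A_{0-}=0$ and $A_T=1$. We denote the convex set of these processes by $\A$. On $\tilde\Omega:=\Omega\times[0,1]$, with the probability $\tilde\pr:=\pr\otimes dv$, the process $A$ corresponds to the random time
\[
\tau^A(\omega,v):=\inf\{t\in[0,T]:\,A_t(\omega)\ge v\},
\]
and $\tau^A(\cdot,v)\in\mathcal S$ for each $v$. The conditional law of $\tau^A$ given $\G$ is denoted by $m^A\in\M$. Its distribution function is $F^A_t=\E[A_t\,|\,\G]$. The Baxter--Chacon topology on $\A$ is the coarsest one for which $A\mapsto\E\int_{[0,T]}Z_t\,dA_t$ is continuous for all $Z\in\LL^1(C([0,T]))$. It makes $\A$ compact (Theorem \ref{thm_BC}).

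\subsection{The mean-field game of optimal stopping with ranks}
We call \emph{blocks} the elements of $\Lambda:=\{(a,b):\,0\le a\le b\le1\}$. If the population stops according to $m$, those who stop at time $t$ occupy the block of ranks
\[
r^m_t:=\big(m([0,t)),\,m([0,t])\big).
\]
We abbreviate $r^A:=r^{m^A}$. Given a random running reward $h$ and a random terminal reward $g$, the total reward for stopping at time $t$ in the block $r$ is
\[
\Gamma^m(t,r):=\int_0^te^{-\rho s}h(s,m)\,ds+e^{-\rho t}g(t,r,m).
\]
At $t=+\infty$ this is understood as a limit. The agent maximizes over $A\in\A$ the functional
\[
J(A,m):=\E\int_{[0,T]}\Gamma^m(t,r^m_t)\,dA_t .
\]
Only $\Gamma$ matters in what follows, and the next assumption is always in force.

\begin{assumption}\label{hp_reward}
The map $m\mapsto\Gamma^m$ is continuous from $\M$ to $\LL^1(C([0,T]\times\Lambda))$. If $T=+\infty$, then $\Gamma^m(+\infty,r)$ does not depend on $r$.
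\end{assumption}

We do not require $\Gamma^m$ to be adapted, so the rewards may involve quantities that the agent does not observe. Although $\Gamma^m$ is continuous, the reward $\Gamma^m(t,r^m_t)$ is in general discontinuous in $t$ and in $m$.

\begin{definition}\label{def_eq}
A pair $(m,A)\in\M\times\A$ is a \textbf{strong randomized mean-field equilibrium} if $m=m^A$ and $J(A,m)\ge J(B,m)$ for all $B\in\A$.
\end{definition}

\begin{remark}\label{rem_FP}
When $g$ does not depend on $r$, this is the notion of equilibrium of \cite{FP}. The main theorem of \cite{FP} concerns a $\sigma$-algebra $\G$ generated by a countable partition and rewards of the form
\[
h(t,m)=\hat h(t,X^m),\qquad g(t,r,m)=\hat g(t,X^m_t)\ind_{t<+\infty}.
\]
Among its hypotheses, $X^m$ has continuous paths, $\hat g$ is bounded and continuous, and $e^{-\rho t}h(t,m)$ is $\pr\otimes dt$-integrable. Moreover, $e^{-\rho t}h$ and $e^{-\rho t}g$ depend continuously on $m$ in $\LL^1(\pr\otimes dt)$ and in $\LL^1(C([0,T]))$, respectively. These hypotheses imply Assumption \ref{hp_reward}.
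\end{remark}

We say that a block $(a,b)$ \emph{precedes} a block $(a',b')$ if $b\le a'$. In particular, $r^m_s$ precedes $r^m_t$ whenever $s<t$.

\begin{definition}\label{def_adv}
A function $\gamma\in C(\Lambda)$ has a \textbf{first-mover advantage} if
\[
\gamma(a,b)>\gamma(a',b')\qquad\text{whenever } b\le a'\text{ and } b<b'.
\]
It has a \textbf{last-mover advantage} if
\[
\gamma(a,b)<\gamma(a',b')\qquad\text{whenever } b\le a'\text{ and } a<a'.
\]
\end{definition}

By continuity, the corresponding weak inequality holds whenever $(a,b)$ precedes $(a',b')$. For a prize function $\phi\in C([0,1])$ we set
\[
\bar\phi(a,b):=\int_0^1\phi\big(a+w(b-a)\big)\,dw ,
\]
which is the expected prize when ties are broken uniformly at random. If $\phi$ is strictly decreasing, then $\bar\phi(a,b)$ and $\phi(b)$ have a first-mover advantage; the latter gives the reward $\phi(m([0,t]))$. If $\phi$ is strictly increasing, then $\bar\phi(a,b)$ and $\phi(a)$ have a last-mover advantage.

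\section{Existence of strong randomized mean-field equilibria under an absolute continuity condition}\label{sec_ac}

\subsection{The existence theorem}
We begin with the condition on the common noise, which is a dynamic version of the one in \cite{MW}.

\begin{assumption}\label{hp_ac}
For every finite $s\in[0,T]$ there is an $\F_s\otimes\G$-measurable function $q_s\ge0$ such that
\[
\pr(C\cap G)=\int_C\int_G q_s(\omega,\omega')\,\pr(d\omega')\,\pr(d\omega),\qquad C\in\F_s,\ G\in\G .
\]
\end{assumption}

\begin{remark}\label{rem_ac}
Assumption \ref{hp_ac} holds in the following cases. In the last two, $\G$ may be atomless.
\begin{enumerate}
\item[(i)] $\G$ is generated by a countable partition $(G_i)$ into sets of positive probability, and the filtration is arbitrary. Take $q_s(\omega,\omega')=\sum_i\pr(G_i\,|\,\F_s)(\omega)\ind_{G_i}(\omega')/\pr(G_i)$.
\item[(ii)] $\G$ is generated by a sequence $(\zeta_n)$ of discrete random variables. The agent learns $\zeta_n$ at time $n$, and her remaining information is independent of $\G$. The same formula applies, with $(G_i)$ the atoms of $\sigma(\zeta_n:\,n\le s)$.
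\item[(iii)] $\G$ is generated by a Brownian motion $W^0$, and the agent observes only the signal $\int_0^t f(s,W^0_s)\,ds+W_t$. Here $f$ is bounded and measurable, and $W$ is an independent Brownian motion. By Girsanov's theorem, the joint law of $W^0$ and of the signal on $[0,s]$ is equivalent to a product measure.
\end{enumerate}
\end{remark}

Set $\G_s:=\G\cap\F_s$. The following consequences of Assumption \ref{hp_ac} are proved in Appendix \ref{app_proofs}.

\begin{lemma}\label{lemma_ac}
Let Assumption \ref{hp_ac} hold and let $s\in[0,T]$ be finite.
\begin{enumerate}
\item[(i)] The map $Z\mapsto\E[Z\,|\,\G]$ is continuous from the unit ball of $\LL^\infty(\F_s)$, with the weak$^*$ topology, to $\LL^1$ with the norm topology.
\item[(ii)] The map $A\mapsto m^A$ is continuous from $\A$ to $\M$.
\item[(iii)] For each $A\in\A$, almost surely all atoms of $m^A$ at finite times lie in the countable deterministic set $\{t<+\infty:\,\E[A_t-A_{t-}]>0\}$.
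\item[(iv)] Up to null sets, $\G_s$ is generated by a countable partition.
\end{enumerate}
\end{lemma}

We call the common noise \emph{public} if $\E[Z\,|\,\G]$ is $\F_s$-measurable for every $s$ and every bounded $\F_s$-measurable $Z$. This is the usual immersion property, and it implies that the agent knows how many others have already stopped. It holds if $\G\subseteq\F_0$, in particular without common noise, and in case (ii) of Remark \ref{rem_ac}.

\begin{assumption}\label{hp_ties}
For every $m\in\M$ and every finite $t\in[0,T]$, at least one of the following holds.
\begin{enumerate}
\item[(N)] \emph{No rank effect.} Almost surely, $\Gamma^m(t,\cdot)$ is constant.
\item[(M)] \emph{Monotone rank effect.} There is $D_t\in\F_{t-}$ such that, almost surely, $\Gamma^m(t,\cdot)$ has a first-mover advantage on $D_t$ and a last-mover advantage on $\Omega\setminus D_t$.
\item[(C)] \emph{Common prize.} The common noise is public, $\F_{t-}=\F_t$, and
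\[
\Gamma^m(t,r)=\kappa_t+\theta_t\,\bar\phi_t(r),\qquad r\in\Lambda,
\]
where $\kappa_t$ and $\theta_t>0$ are random variables and $\phi_t$ is a $\G_t$-measurable random element of $C([0,1])$.
\end{enumerate}
The alternative that holds, and the objects $D_t,\kappa_t,\theta_t,\phi_t$, may depend on $t$ and on $m$.
\end{assumption}

The identity $\F_{t-}=\F_t$ concerns a deterministic date. It holds at all dates in Brownian and Poisson filtrations.

\begin{theorem}\label{thm_main}
Under Assumptions \ref{hp_reward}, \ref{hp_ac} and \ref{hp_ties}, there exists a strong randomized mean-field equilibrium.
\end{theorem}

By Remarks \ref{rem_FP} and \ref{rem_ac}(i), the theorem of \cite{FP} is a particular case in which (N) holds at all dates. As a simple new case, take the rewards of \cite{FP} with $\hat g>0$ and multiply the terminal reward by $\bar\phi(r)$. An equilibrium exists for every noise satisfying Assumption \ref{hp_ac} if $\phi$ is continuous and strictly monotone. It exists for every continuous $\phi$ if, in addition, the noise is public and $\F_{t-}=\F_t$ for all $t$.

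\begin{proof}
We divide the argument into five steps.

\medskip\noindent\textit{Step a. Equilibria on grids.}
A \emph{grid} is a finite set $\pi\subset[0,T]$ containing $T$. Let $\A_\pi$ be the set of those $A\in\A$ for which $dA$ is carried by $\pi$. It is convex and compact, and on it each map $A\mapsto A_t$ is weak$^*$ continuous. By Lemma \ref{lemma_ac} and Assumption \ref{hp_reward}, the map $A\mapsto\Gamma^{m^A}(t,r^A_t)$ is continuous from $\A_\pi$ to $\LL^1$ for each $t\in\pi$. Hence
\[
(B,A)\mapsto J(B,m^A)=\sum_{t\in\pi}\E\big[\Gamma^{m^A}(t,r^A_t)\,(B_t-B_{t-})\big]
\]
is jointly continuous on $\A_\pi\times\A_\pi$ and affine in $B$. Applying Theorem \ref{thm_KFG} to the best-response correspondence, we find $A^\pi\in\A_\pi$ such that, with $m^\pi:=m^{A^\pi}$,
\[
V^\pi:=J(A^\pi,m^\pi)=\max_{B\in\A_\pi}J(B,m^\pi).
\]
We write $\tau^\pi$, $F^\pi$ and $r^\pi$ for $\tau^{A^\pi}$, $F^{A^\pi}$ and $r^{A^\pi}$.

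\medskip\noindent\textit{Step b. The limit of times and ranks.}
Fix an ultrafilter on the set of grids that contains $\{\pi:\,\pi\supseteq\pi_0\}$ for every grid $\pi_0$. All limits in $\pi$ are taken along it, so that every family with values in a compact Hausdorff space converges.

Let $A:=\lim A^\pi$, and write $m,F,r,\Gamma$ for $m^A,F^A,r^A,\Gamma^{m^A}$. We shall prove that $(m,A)$ is an equilibrium. By Lemma \ref{lemma_ac}(ii), $\|\Gamma^{m^\pi}-\Gamma\|\to0$. Thus $V:=\lim V^\pi$ is finite, and
\begin{equation}\label{eq_dev}
\lim\E\big[\Gamma(\sigma^\pi,r^\pi_{\sigma^\pi})\big]\le V
\end{equation}
whenever each $\sigma^\pi$ is a stopping time with values in $\pi$.

For finite $t$, let $A^-_t$ and $A^\circ_t$ be the weak$^*$ limits of $A^\pi_{t-}$ and $A^\pi_t$. They are measurable for $\F_{t-}$ and $\F_t$, respectively. Testing against continuous functions below $\ind_{[0,t)}$ and above $\ind_{[0,t]}$ gives
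\[
A_{t-}\le A^-_t\le A^\circ_t\le A_t .
\]
By Lemma \ref{lemma_ac}(i),
\begin{equation}\label{eq_rtilde}
r^\pi_t\to\tilde r_t=(\tilde a_t,\tilde b_t):=\big(\E[A^-_t|\G],\E[A^\circ_t|\G]\big)\ \text{ in }\LL^1,\qquad F_{t-}\le\tilde a_t\le\tilde b_t\le F_t .
\end{equation}
Let $\T:=\{t<+\infty:\,\E[A_t-A_{t-}]>0\}$. We split this countable set into disjoint parts $\T_N$, $\T_M$ and $\T_C$, on which $\Gamma$ satisfies (N), (M) and (C), respectively.

On $\tilde\Omega\times[0,1]$, whose last coordinate $w$ is an independent uniform variable, define
\[
(\alpha^\pi,\beta^\pi):=r^\pi_{\tau^\pi},\qquad U^\pi:=\alpha^\pi+w(\beta^\pi-\alpha^\pi),\qquad \epsilon^\pi_t:=\operatorname{sgn}(\tau^\pi-t),\quad t\in\T .
\]
Since $\tau^\pi$ has conditional law $m^\pi$ given $\G$, the rank $U^\pi$ is uniform and independent of $\G$. These variables take their values in the compact metrizable space $K:=[0,T]\times\Lambda\times[0,1]\times\{-1,0,1\}^{\T}$. By Theorem \ref{thm_stable} they have a stable limit $(\tau,(\alpha,\beta),U,(\epsilon_t)_{t\in\T})$, defined on $(\Omega\times K,\hat\pr)$. It has the following properties, where $t\in\T$.
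\begin{enumerate}
\item[(L1)] Given $\F$, the law of $\tau$ is $dA$. Moreover, $\hat\pr(\epsilon_t=-1|\F)=A^-_t$, $\hat\pr(\epsilon_t\le0|\F)=A^\circ_t$, and $V=\hat\E[\Gamma(\tau,\alpha,\beta)]$.
\item[(L2)] $U$ is uniform and independent of $\G$.
\item[(L3)] $F_{\tau-}\le\alpha\le U\le\beta\le F_\tau$, and $\epsilon_t=\operatorname{sgn}(\tau-t)$ on $\{\tau\ne t\}$.
\item[(L4)] $\beta\le\tilde a_t$ on $\{\epsilon_t=-1\}$, $(\alpha,\beta)=\tilde r_t$ on $\{\epsilon_t=0\}$, and $\alpha\ge\tilde b_t$ on $\{\epsilon_t=1\}$.
\end{enumerate}
Indeed, (L1) and (L2) follow from the definition of stable convergence. The other two follow from \eqref{eq_rtilde}, because closed relations pass to the limit (Remark \ref{rem_closed}). For example, for each rational $s$ we have $\tau^\pi\le s$ or $\alpha^\pi\ge F^\pi_s$. Hence $\alpha\ge\tilde b_s\ge F_{s-}$ on $\{\tau>s\}$, and $s\uparrow\tau$ gives $\alpha\ge F_{\tau-}$. The bound $\beta\le F_\tau$ is symmetric.

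On $\{\tau=t\}$, the sign $\epsilon_t$ records whether the agent arrived just before $t$, exactly at $t$, or just after $t$.

\medskip\noindent\textit{Step c. A reward that can be secured.}
We first define the best prize available near a date $t\in\T_C$. If such a date exists, the noise is public, so that $r^\pi_s$ is $\G_s$-measurable for each $s$. For $\delta>0$ and $\pi\ni t$, put
\[
M^\pi_{t,\delta}:=\max\big\{\bar\phi_t(r^\pi_s):\ s\in\pi,\ |s-t|<\delta\big\}.
\]
This variable is $\G_{(t+\delta)\wedge T}$-measurable and bounded by $\sup|\phi_t|$. By Lemma \ref{lemma_ac}(iv) it converges on each atom, and hence in probability, to some $M_{t,\delta}$. The limit is non-decreasing in $\delta$. By right-continuity of the filtration,
\[
p_t:=\inf_k M_{t,1/k}
\]
is $\G_t$-measurable. Extend distribution functions by $0$ and $1$ outside $[0,T]$. We have $M^\pi_{t,\delta}\in\phi_t([F^\pi_{t-\delta},F^\pi_{t+\delta}])$, so \eqref{eq_rtilde} gives $M_{t,\delta}\in\phi_t([F_{t-2\delta},F_{t+\delta}])$. Therefore
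\begin{equation}\label{eq_prange}
p_t\in\phi_t\big([F_{t-},F_t]\big).
\end{equation}

Now define
\[
Y_t:=\begin{cases}\Gamma(t,\tilde r_t),&t\in\T_M,\\ \kappa_t+\theta_tp_t,&t\in\T_C,\\ \Gamma(t,r_t),&\text{otherwise.}\end{cases}
\]
By \eqref{eq_rtilde} and \eqref{eq_prange}, almost surely each $Y_t$ is the value of $\Gamma(t,\cdot)$ at a block contained in $[F_{t-},F_t]$. Thus $|Y|\le\Gamma^*:=\sup|\Gamma|\in\LL^1$, and $Y$ has the one-sided limits
\begin{equation}\label{eq_Ylimits}
Y_{t-}=\Gamma(t,F_{t-},F_{t-}),\qquad Y_{t+}=\Gamma(t,F_t,F_t).
\end{equation}
By Lemma \ref{lemma_ac}(iii), almost surely $Y$ is right-continuous at every point outside $\T$. Furthermore, $\Gamma(t,r^\pi_t)\to Y_t$ in $\LL^1$ for each $t\in[0,T]\setminus\T_C$. We claim that
\begin{equation}\label{eq_secure}
\E[Y_\sigma]\le V\qquad\text{for all }\sigma\in\mathcal S .
\end{equation}

Choose increasing grids whose union is dense and contains $\T$, and round $\sigma$ up to each of them. The resulting stopping times $\sigma_k$ satisfy $Y_{\sigma_k}\to Y_\sigma$ almost surely. We may therefore assume that $\sigma$ takes its values in a grid $\pi_0$.

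Let $S:=\pi_0\cap\T_C$ and fix $\eta>0$. For $t\in S$, the triple $(\ind_{\{\sigma=t\}},\phi_t,p_t)$ takes countably many values, by Lemma \ref{lemma_ac}(iv), and it is measurable for $\F_t=\F_{t-}$. Hence there are $\delta\in(0,\eta)$ and, for each $t\in S$, an $\F_{(t-\delta)\vee0}$-measurable triple $(\ind_{H_t},\psi_t,p'_t)$ that agrees with it outside an event of probability at most $\eta$. For $\pi\supseteq\pi_0$, let $\sigma^\pi$ be the first $s\in\pi$ at which one of the following occurs:
\begin{itemize}
\item $s=\sigma$ and $s\notin S$;
\item for some $t\in S$ with $|s-t|<\delta$, the event $H_t$ occurs and $\bar\psi_t(r^\pi_s)\ge p'_t-\eta$;
\item $s=T$.
\end{itemize}
Each of these conditions is $\F_s$-measurable, so $\sigma^\pi$ is a stopping time.

Let $E^\pi$ be the event on which, for all $t\in S$, the two triples agree and $M^\pi_{t,\delta}\ge p_t-\eta$. Since $M_{t,\delta}\ge p_t$, we have $\lim\pr(E^\pi)\ge1-|S|\eta$. On $E^\pi\cap\{\sigma\notin S\}$ we have $\sigma^\pi=\sigma$. On $E^\pi\cap\{\sigma=t\}$, with $t\in S$, we have $|\sigma^\pi-t|<\eta$ and $\bar\phi_t(r^\pi_{\sigma^\pi})\ge p_t-\eta$. On the latter event, therefore,
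\[
Y_t-\Gamma(\sigma^\pi,r^\pi_{\sigma^\pi})\le e_t(\eta):=2\Gamma^*\wedge\Big(\eta\,\theta_t+\sup_{|s-t|\le\eta,\ x\in\Lambda}|\Gamma(s,x)-\Gamma(t,x)|\Big).
\]
Together with \eqref{eq_dev}, this gives
\[
\E[Y_\sigma]\le V+\sum_{t\in S}\E[e_t(\eta)]+2\lim\E\big[\Gamma^*\ind_{\Omega\setminus E^\pi}\big].
\]
The last two terms vanish as $\eta\to0$, because $\Gamma^*$ is integrable. This proves \eqref{eq_secure}.

\medskip\noindent\textit{Step d. Stopping just before or just after a date.}
We now use stopping times that distinguish $t-$, $t$ and $t+$, a device that goes back to Bismut \cite{Bismut}. On $\Omega\times K$ define
\[
\hat Y:=\begin{cases}Y_{t-}&\text{on }\{\tau=t,\ \epsilon_t=-1\}\cap D_t,\quad t\in\T_M,\\ Y_{t+}&\text{on }\{\tau=t,\ \epsilon_t=1\}\setminus D_t,\quad t\in\T_M,\\ Y_\tau&\text{elsewhere.}\end{cases}
\]
The first case is null for $t=0$ and the second for $t=T$. We claim that
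\begin{equation}\label{eq_split}
\hat\E[\hat Y]\le V .
\end{equation}
For $v\in(0,1)$ and $t\in\T_M$, let $\sigma:=\tau^A(\cdot,v)$ and
\[
H^-_t:=\{A_{t-}<v\le A^-_t\}\cap D_t\in\F_{t-},\qquad H^+_t:=\{A^\circ_t<v\le A_t\}\setminus D_t\in\F_t .
\]
These are disjoint subsets of $\{\sigma=t\}$. For $S\subseteq\T_M$ put
\[
Y^S:=Y_\sigma+\sum_{t\in S}\Big(\ind_{H^-_t}(Y_{t-}-Y_t)+\ind_{H^+_t}(Y_{t+}-Y_t)\Big).
\]
By (L1) and (L3), the events $\{\tau=t,\epsilon_t=-1\}$ and $\{\tau=t,\epsilon_t=1\}$ have conditional probabilities $A^-_t-A_{t-}$ and $A_t-A^\circ_t$ given $\F$. Hence $\hat\E[\hat Y]=\int_0^1\E[Y^{\T_M}]\,dv$. Since $|Y^S|\le\Gamma^*$, it suffices to prove $\E[Y^S]\le V$ for fixed $v$ and finite $S$.

For $t\in S\setminus\{0\}$ and large $k$, choose $H^k_t\in\F_{t-1/k}$ such that $\pr(H^k_t\triangle H^-_t)\to0$. Then, for large $k$,
\[
\sigma_k:=\Big(\sigma+\frac1k\sum_{t\in S}\ind_{H^+_t}\Big)\wedge\min\Big\{t-\frac1k:\ t\in S\setminus\{0\},\ H^k_t\text{ occurs}\Big\}
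\]
belongs to $\mathcal S$, with the convention $\min\emptyset=+\infty$. Outside an event of vanishing probability, $\sigma_k$ equals $t\pm1/k$ on $H^\pm_t$ and $\sigma$ elsewhere. Thus $Y_{\sigma_k}\to Y^S$ in $\LL^1$, and \eqref{eq_secure} yields \eqref{eq_split}.

\medskip\noindent\textit{Step e. Identification of the tie-breaking rule.}
We show that, almost surely,
\begin{equation}\label{eq_compare}
\Gamma(\tau,\alpha,\beta)\le\hat Y,\quad\text{with strict inequality on }\{\tau=t,\ \epsilon_t\ne0\}\text{ for }t\in\T_M .
\end{equation}
If $\tau\in\T_N$ or $\tau=+\infty$, the rank is irrelevant and equality holds. If $\tau$ is finite and not in $\T$, then $(\alpha,\beta)=r_\tau$ by (L3) and Lemma \ref{lemma_ac}(iii), and equality holds again.

Let $t\in\T_C$. We have $|\tau^\pi-t|\ge\delta$ or $\bar\phi_t(\alpha^\pi,\beta^\pi)\le M^\pi_{t,\delta}$, and this closed relation passes to the limit. Hence $\bar\phi_t(\alpha,\beta)\le p_t$ on $\{\tau=t\}$, which is \eqref{eq_compare}.

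Let $t\in\T_M$ and work on $\{\tau=t\}$. If $\epsilon_t=0$, equality holds by (L4). By (L2), almost surely $U$ differs from $F_{t-}$, $\tilde a_t$, $\tilde b_t$ and $F_t$. Using (L3), (L4) and \eqref{eq_Ylimits}, the four remaining cases are as follows:
\[
\begin{array}{llll}
\text{on }D_t, & \epsilon_t=-1:\quad & \hat Y=\Gamma(t,F_{t-},F_{t-}),\quad & F_{t-}\le\alpha\ \text{ and }\ F_{t-}<U\le\beta;\\[2pt]
\text{on }D_t, & \epsilon_t=1: & \hat Y=\Gamma(t,\tilde a_t,\tilde b_t), & \tilde b_t\le\alpha\ \text{ and }\ \tilde b_t<U\le\beta;\\[2pt]
\text{off }D_t, & \epsilon_t=-1: & \hat Y=\Gamma(t,\tilde a_t,\tilde b_t), & \beta\le\tilde a_t\ \text{ and }\ \alpha\le U<\tilde a_t;\\[2pt]
\text{off }D_t, & \epsilon_t=1: & \hat Y=\Gamma(t,F_t,F_t), & \beta\le F_t\ \text{ and }\ \alpha\le U<F_t .
\end{array}
\]
In each of them, Definition \ref{def_adv} gives $\Gamma(t,\alpha,\beta)<\hat Y$. This proves \eqref{eq_compare}.

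By (L1), \eqref{eq_compare} and \eqref{eq_split},
\[
V=\hat\E[\Gamma(\tau,\alpha,\beta)]\le\hat\E[\hat Y]\le V .
\]
Hence \eqref{eq_compare} is an equality almost surely. For $t\in\T_M$ this forces $\epsilon_t=0$ on $\{\tau=t\}$, that is, $A^-_t=A_{t-}$ and $A^\circ_t=A_t$. It follows that $\tilde r_t=r_t$ for $t\in\T_M$, and that $\hat Y=Y_\tau$.

For $t\in\T_C$, since $\theta_t>0$, equality means that $\bar\phi_t(\alpha,\beta)=p_t$ on $\{\tau=t\}$. Let $G\in\G$ be an event on which $\sup|\phi_t|$ is bounded, and let $f\in C([0,T])$. The variable $\bar\phi_t(\alpha^\pi,\beta^\pi)-\phi_t(U^\pi)$ has zero integral in $w$, so in the limit
\[
\hat\E\big[\ind_G\,f(\tau)\,\big(\bar\phi_t(\alpha,\beta)-\phi_t(U)\big)\big]=0 .
\]
We let $f$ decrease to $\ind_{\{t\}}$. By (L2) and (L3), $\{\tau=t\}\subseteq\{F_{t-}<U<F_t\}$ up to a null set. Both events have probability $\E[F_t-F_{t-}]$, so they coincide almost surely. As $U$ is independent of $\G$, we obtain
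\[
\E\big[\ind_G\,p_t\,(F_t-F_{t-})\big]=\E\Big[\ind_G\int_{F_{t-}}^{F_t}\phi_t(u)\,du\Big].
\]
Since $G$ is arbitrary, $p_t=\bar\phi_t(r_t)$ on $\{F_t>F_{t-}\}$. On the complement, the same identity follows from \eqref{eq_prange}.

We have shown that, almost surely, $Y_t=\Gamma(t,r_t)$ for all $t$. Consequently $J(A,m)=\hat\E[Y_\tau]=V$, while \eqref{eq_secure} gives, for every $B\in\A$,
\[
J(B,m)=\int_0^1\E\big[Y_{\tau^B(\cdot,v)}\big]\,dv\le V .\qedhere
\]
\end{proof}

\subsection{Non-existence without the assumption on ties}
In the next three games $\Omega$ and $T$ are finite, so Assumption \ref{hp_ac} holds. Ties are broken uniformly, and the agent knows her type from time $0$. We prescribe $\Gamma$ directly. It depends on the population only through the block, so Assumption \ref{hp_reward} holds as well. Each game violates just one of the requirements in (C), and has no strong randomized equilibrium. In each case we suppose that an equilibrium exists and derive a contradiction.

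\begin{example}[The prize is not shared]\label{ex_1}
Let $T=1$, let $\G$ be trivial, and let the filtration be constant. There are two equally likely types. Type 1 receives $-t-(a+b)/2$. Type 2 receives $\bar\phi(a,b)$, where $\phi(u)=\min\{5(u-\frac12),\frac12-u\}$.

The reward of type 1 is strictly decreasing in time, so she stops at $0$ and $F_0\ge\frac12$. Type 2 then gets at most $-\frac58$ at time $0$, and at least $-\frac12$ at any later time. Hence she does not stop at $0$, and $F_0=\frac12$. Her rank is thus uniform on $[\frac12,1]$ and she earns $-\frac14$. But the reward for stopping at $t$ tends to $\phi(\frac12)=0$ as $t\downarrow0$, which contradicts optimality.
\end{example}

\begin{example}[News at a fixed date]\label{ex_2}
Let $T=2$ and $\phi(u)=-(u-\frac12)^+$. There are two equally likely types. The common noise is an independent fair sign $\zeta$, revealed at time $1$. Type 1 receives $-|t-1|+\bar\phi(a,b)$, and type 2 receives $4\zeta(t-1)^++\bar\phi(a,b)$. Condition (C) holds at every date except $t=1$, where $\F_{1-}\ne\F_1$.

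Type 2 gets at most $0$ before time $1$. She gets at least $\frac32$ on average by stopping at $1$ if $\zeta=-1$ and at $2$ otherwise. So she does not stop before $1$, and $F_{1-}\le\frac12$. Type 1 therefore gets $t-1$ at each $t<1$, and no such time is optimal for her. On $[1,2]$ the reward of type 1 is strictly decreasing in time, and so is that of type 2 when $\zeta=-1$. Hence type 1 stops at $1$, and on $\{\zeta=-1\}$ everybody does. Type 1 then earns at most $\frac12\bar\phi(0,1)=-\frac1{16}$, and she gains by stopping shortly before $1$.

Since $\phi$ is non-increasing, this game also shows that the strict inequalities in (M) cannot be replaced by weak ones.
\end{example}

\begin{example}[The common noise is not public]\label{ex_3}
Let $T=1$. The common noise is a variable $\zeta\in\{1,2\}$ with $\pr(\zeta=2)=\frac9{10}$. Given $\zeta=1$, the type is 1 or 2 with equal probabilities. Given $\zeta=2$, it is 2 with probability $\frac14$ and 3 otherwise. The agent only ever observes her type. Let $\phi$ be piecewise affine, with values $0,0,-1,0$ at the points $0,\frac12,\frac34,1$. Types 1 and 2 receive $3t+\bar\phi(a,b)$, and type 3 receives $-3t+\bar\phi(a,b)$.

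As $-1\le\phi\le0$, type 3 stops in $[0,\frac13]$ and the other types stop in $[\frac23,1]$. On $\{\zeta=2\}$, type 2 thus fills the ranks $[\frac34,1]$. Suppose that she stops before $1$ with probability $y>0$. On $\{\zeta=2\}$ her mean prize when she does so is $-1+y/2$, against $-1+(1+y)/2$ at time $1$. On $\{\zeta=1\}$, waiting costs her at most $1$. She assigns probability $\frac9{11}$ to $\{\zeta=2\}$, so waiting is strictly better. Hence type 2 stops at $1$.

Type 1 knows that $\zeta=1$, where $F_{1-}\le\frac12$, so she gets $3t$ at each $t<1$. No such time is optimal, and she too stops at $1$. She then earns $3+\bar\phi(0,1)=3-\frac14$, and she gains by stopping shortly before $1$.
\end{example}

\section{Existence for a general common noise under partial monotonicity conditions}\label{sec_mono}

We now drop Assumption \ref{hp_ac} for $\G$. The map $A\mapsto m^A$ may then be discontinuous, and the atoms of $m^A$ may sit at random times. We keep the assumption only for a sub-$\sigma$-algebra $\G^\circ\subseteq\G$, which may be trivial or generated by any countable partition. Let $\M^\circ$ be the set of $\G^\circ$-measurable elements of $\M$, and write $m^\circ:=\E[m\,|\,\G^\circ]$.

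\begin{assumption}\label{hp_mono}
Assumption \ref{hp_ac} holds with $\G^\circ$ in place of $\G$. Moreover, $\Gamma^m=\Gamma^{m,m^\circ}$ for a continuous map $(m,\mu)\mapsto\Gamma^{m,\mu}$ from $\M\times\M^\circ$ to $\LL^1(C([0,T]\times\Lambda))$ with the following properties.
\begin{enumerate}
\item[(i)] Set $J_\mu(B,A):=\E\int_{[0,T]}\Gamma^{m^A,\mu}(t,r^A_t)\,dB_t$. For all $\mu\in\M^\circ$ and $A,B\in\A$,
\[
J_\mu(A,A)+J_\mu(B,B)\le J_\mu(A,B)+J_\mu(B,A).
\]
\item[(ii)] There is a Borel set $N\subseteq[0,T]$ such that, for each $(m,\mu)$, almost surely $\Gamma^{m,\mu}(t,\cdot)$ is constant for all $t\in N$ and has a first-mover advantage for all $t\notin N$.
\end{enumerate}
\end{assumption}

Condition (i) is the monotonicity of Lasry and Lions \cite{LL}, imposed with $\mu$ frozen. It places no restriction on how the rewards vary with $\mu$.

\begin{theorem}\label{thm_mono}
Under Assumptions \ref{hp_reward} and \ref{hp_mono}, there exists a strong randomized mean-field equilibrium. The same is true if ``first-mover'' is replaced by ``last-mover'' in Assumption \ref{hp_mono}(ii).
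\end{theorem}

The theorem of \cite{FP} corresponds to $\G^\circ=\G$, $N=[0,T]$ and $\Gamma^{m,\mu}=\Gamma^\mu$, in which case (i) is an identity.

\begin{proof}
We first treat a first-mover advantage.

\medskip\noindent\textit{Step a. A finite-dimensional inequality.}
Let $\mathcal B=\{B^1,\dots,B^n\}\subset\A$. For $\lambda$ in the unit simplex, put $A^\lambda:=\sum_i\lambda_iB^i$ and $\mu^\lambda:=(m^{A^\lambda})^\circ$. The functions
\[
d_i(\lambda):=J_{\mu^\lambda}(A^\lambda,B^i)-J_{\mu^\lambda}(B^i,B^i)
\]
are continuous. Writing $J^{ij}:=J_{\mu^\lambda}(B^i,B^j)$, Assumption \ref{hp_mono}(i) gives
\[
\sum_i\lambda_id_i(\lambda)=\frac12\sum_{i,j}\lambda_i\lambda_j\big(J^{ij}+J^{ji}-J^{ii}-J^{jj}\big)\ge0 .
\]
Thus $d_i(\lambda)\ge0$ for some $i$ with $\lambda_i>0$. By Theorem \ref{thm_KKM}, there is $\lambda$ with $d_i(\lambda)\ge0$ for all $i$. Denote the corresponding $A^\lambda$ by $A^{\mathcal B}$.

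Direct the finite sets $\mathcal B$ by inclusion, and pass to a subnet along which $A^{\mathcal B}$ converges to some $A\in\A$. By Lemma \ref{lemma_ac}(ii), applied to $\G^\circ$, we have $(m^{A^{\mathcal B}})^\circ\to\mu:=(m^A)^\circ$. Hence
\begin{equation}\label{eq_net}
\liminf_{\mathcal B}J_\mu(A^{\mathcal B},B)\ge J_\mu(B,B)\qquad\text{for all }B\in\A .
\end{equation}
From now on $\mu$ is fixed. We write $\Gamma^B:=\Gamma^{m^B,\mu}$, $\Gamma:=\Gamma^A$, $F:=F^A$ and $\tau:=\tau^A$.

\medskip\noindent\textit{Step b. Almost sure approximation.}
The map that sends $C\in\A$ to its class in $\LL^2(\pr\otimes e^{-t}dt)$ is affine. It is also weakly continuous, because
\[
\E\int_0^TZ_tC_te^{-t}dt=\E\int_{[0,T]}\Big(\int_s^TZ_te^{-t}dt\Big)dC_s .
\]
Fix $B\in\A$. By \eqref{eq_net}, for each $n$ the process $A$ lies in the weak closure of the convex set $\{C\in\A:\,J_\mu(C,B)\ge J_\mu(B,B)-1/n\}$. By Mazur's theorem it lies in its norm closure. Furthermore,
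\[
\tilde\E\big|e^{-\tau^C}-e^{-\tau}\big|=\E\int_0^T|C_t-A_t|\,e^{-t}dt .
\]
Passing to a subsequence, we find $C^n\in\A$, depending on $B$, such that
\begin{equation}\label{eq_as}
\tau^{C^n}\to\tau\quad\tilde\pr\text{-a.s.},\qquad\liminf_nJ_\mu(C^n,B)\ge J_\mu(B,B).
\end{equation}

\medskip\noindent\textit{Step c. The event on which $\tau$ can be anticipated.}
Let $\mathcal R$ be the set of maps $\sigma:\tilde\Omega\to[0,T]$ such that, for all $t$, the set $\{\sigma<t\}$ belongs to the product of $\F_t$ with the Borel $\sigma$-algebra. It contains each $\tau^C$ and is stable under countable infima and suprema. By right-continuity of the filtration, each $\sigma\in\mathcal R$ defines an element $t\mapsto\int_0^1\ind_{\{\sigma(\cdot,v)\le t\}}dv$ of $\A$, which is its conditional distribution function given $\F$.

Let $\mathcal H$ be the family of events $H\subseteq\tilde\Omega$ for which there are $\sigma_k\in\mathcal R$ such that, almost surely,
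\begin{equation}\label{eq_announce}
\sigma_k\le\tau,\qquad\sigma_k\to\tau,\qquad\sigma_k<\tau\ \text{ on }H\text{ for all }k .
\end{equation}
This family contains $\emptyset$ and is stable under countable unions. Indeed, let $(\sigma^j_k)_k$ be a sequence for $H^j$, $j\ge1$. After passing to subsequences, we may assume that $\tilde\E[e^{-\sigma^j_k}-e^{-\tau}]\le2^{-j-k}$. Then $\inf_j\sigma^j_k$ satisfies \eqref{eq_announce} for $\bigcup_jH^j$.

We can therefore fix $H\in\mathcal H$ of maximal probability. It has the following property:
\begin{equation}\label{eq_max}
\text{if }\tau_n\in\mathcal R\text{ and }\tau_n\to\tau\text{ a.s., then a.s.\ on }H^c\text{ we have }\tau_n\ge\tau\text{ for large }n .
\end{equation}
In fact, the sequence $\tau\wedge\inf_{n\ge k}\tau_n$ shows that $\limsup_n\{\tau_n<\tau\}\in\mathcal H$.

Take $B\in\A$ and $\tau_n:=\tau^{C^n}$ as in \eqref{eq_as}. On $H^c$, for large $n$ the block $r^B_\tau$ equals or precedes $r^B_{\tau_n}$, so that $\Gamma^B(\tau_n,r^B_{\tau_n})\le\Gamma^B(\tau_n,r^B_\tau)$. On $H$ we use instead
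\[
\Gamma^B(\tau_n,r^B_{\tau_n})\le\Gamma^B(\tau_n,x_n,x_n),\qquad x_n:=F^B_{(\tau_n\wedge\tau)-}\to F^B_{\tau-}.
\]
By \eqref{eq_as} and dominated convergence,
\begin{equation}\label{eq_minty0}
J_\mu(B,B)\le\tilde\E\Big[\ind_H\,\Gamma^B(\tau,F^B_{\tau-},F^B_{\tau-})+\ind_{H^c}\,\Gamma^B(\tau,r^B_\tau)\Big]\qquad\text{for all }B\in\A .
\end{equation}

\medskip\noindent\textit{Step d. No relevant ties occur on $H$.}
Let $\nu(dt):=\tilde\pr(H,\,\tau\in dt\,|\,\G)$. We claim that, almost surely, $\nu$ has no atom outside $N$.

Take $(\sigma_k)$ as in \eqref{eq_announce}. By \eqref{eq_max}, $\sigma_k=\tau$ for large $k$ on $H^c$. Let $B^k\in\A$ correspond to $\sigma_k$, and put $F^k:=F^{B^k}$. Apply dominated convergence under a regular conditional law of $(\ind_H,\tau,\sigma_1,\sigma_2,\dots)$ given $\G$. We find that, almost surely, for all $t$,
\begin{equation}\label{eq_Fk}
F^k_t\to F_t,\qquad F^k_{t-}\to c_t:=F_{t-}+\nu(\{t\}).
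\end{equation}
We apply \eqref{eq_minty0} to $B:=\frac12(B^k+B^n)$. As $k,n\to\infty$ we have $m^B\to m^A$, and so $\|\Gamma^B-\Gamma\|\to0$. On $H^c$, the integrands on the two sides of \eqref{eq_minty0} agree as soon as $\sigma_k=\sigma_n=\tau$. Hence
\begin{equation}\label{eq_kn}
\limsup_{k,n\to\infty}\ \tilde\E\Big[\ind_H\Big(\Gamma(\sigma_k,r^B_{\sigma_k})+\Gamma(\sigma_n,r^B_{\sigma_n})-2\,\Gamma(\tau,c_\tau,c_\tau)\Big)\Big]\le0 .
\end{equation}

Recall that $\Gamma(t,a,b)\ge\Gamma(t,x,x)$ whenever $b\le x\le1$. On $H$ we have
\[
F^B_{\sigma_n}\le F^B_{\tau-},\qquad F^B_{\sigma_k}\le\tfrac12F^k_{\tau-}+\tfrac12\max\{F^n_{\sigma_k},F_{\tau-}\}.
\]
Let first $n\to\infty$ and then $k\to\infty$. By \eqref{eq_Fk}, the first bound tends to $c_\tau$. Since $F^n_{\sigma_k}\to F_{\sigma_k}\le F_{\tau-}$ on $H$, the second tends to $c'_\tau:=F_{\tau-}+\frac12\nu(\{\tau\})$. Thus \eqref{eq_kn} and dominated convergence give
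\[
\tilde\E\Big[\ind_H\big(\Gamma(\tau,c'_\tau,c'_\tau)-\Gamma(\tau,c_\tau,c_\tau)\big)\Big]\le0 .
\]
The difference in parentheses is non-negative, and it is positive if $\tau\notin N$ and $\nu(\{\tau\})>0$. Therefore
\[
\E\sum_{t\notin N}\nu(\{t\})=\tilde\pr\big(H,\ \tau\notin N,\ \nu(\{\tau\})>0\big)=0,
\]
as claimed.

\medskip\noindent\textit{Step e. Conclusion.}
For any $B\in\A$, the jump times of $F^B$ form a countable, $\G$-measurable random set. By Step d,
\[
\tilde\pr\big(H,\ \tau\notin N,\ F^B_\tau>F^B_{\tau-}\big)=\E\big[\nu(\{t\notin N:\,F^B_t>F^B_{t-}\})\big]=0 .
\]
The right-hand side of \eqref{eq_minty0} is thus equal to $J_\mu(A,B)$. Hence $J_\mu(B,B)\le J_\mu(A,B)$ for all $B\in\A$.

Given $C\in\A$ and $\lambda\in(0,1)$, choose $B=(1-\lambda)A+\lambda C$. Since $J_\mu$ is affine in its first argument, we obtain $J_\mu(C,B)\le J_\mu(A,B)$. As $\lambda\to0$, we have $\sup_t|F^B_t-F_t|\le\lambda$ and $\|\Gamma^B-\Gamma\|\to0$. It follows that $J_\mu(C,A)\le J_\mu(A,A)$. Because $\mu=(m^A)^\circ$, this says that $(m^A,A)$ is an equilibrium.

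For a last-mover advantage, Steps a and b are unchanged. In Steps c--e, reverse the order of $[0,T]$ and replace each block $(a,b)$ by $(1-b,1-a)$. This exchanges the two properties in Definition \ref{def_adv}, and it turns infima into suprema. The filtration enters these steps only through $\mathcal R$, which is stable under both operations, so the same argument applies.
\end{proof}

We close with a class of games that satisfies Assumption \ref{hp_mono}. It combines an arbitrary continuous interaction through $m^\circ$, congestion among the agents who remain, and a prize for stopping early. The verification is given in Appendix \ref{app_proofs}.

\begin{corollary}\label{cor_convex}
Let $\G$ and the filtration be arbitrary, and let $\G^\circ\subseteq\G$ satisfy Assumption \ref{hp_ac}. Suppose that
\[
\Gamma^m(t,r)=R^{m^\circ}_t+\int_0^te^{-\rho s}\,\ell\big(s,m([0,s])\big)\,ds+e^{-\rho t}\gamma(r),
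\]
where
\begin{enumerate}
\item[a)] $\mu\mapsto R^\mu$ is continuous from $\M^\circ$ to $\LL^1(C([0,T]))$;
\item[b)] $\ell(\omega,s,u)$ is bounded, measurable for the product of $\G$ with the Borel $\sigma$-algebra, and continuous and non-decreasing in $u$;
\item[c)] $\gamma(a,b)$ equals $0$, $\bar\phi(a,b)$ or $\phi(b)$, for a convex and strictly decreasing $\phi\in C^1([0,1])$.
\end{enumerate}
Then there exists a strong randomized mean-field equilibrium.
\end{corollary}

\appendix

\section{}\label{app_known}
We collect the classical results used above.

\begin{theorem}[cf.\ Theorem 1.5 in \cite{BC}]\label{thm_BC}
For a right-continuous and complete filtration, the set $\A$ is compact in the Baxter--Chacon topology.
\end{theorem}

The next statement expresses the compactness of the stable topology on probability measures on $\Omega\times K$ with a fixed first marginal.

\begin{theorem}[cf.\ \cite{JM}]\label{thm_stable}
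Let $K$ be a compact metric space. Let $(\xi^\pi)$ be a family of $K$-valued random variables on an extension of $(\Omega,\F,\pr)$, and fix an ultrafilter on the index set. There is a probability $\hat\pr$ on $\Omega\times K$ with first marginal $\pr$ such that, with $\xi$ the second coordinate,
\[
\lim\E[Z(\xi^\pi)]=\hat\E[Z(\xi)]\qquad\text{for all }Z\in\LL^1(C(K)).
\]
\end{theorem}

\begin{remark}\label{rem_closed}
Suppose also that $\zeta^\pi\to\zeta$ in probability, where these variables are defined on $\Omega$ and take their values in a separable metric space. Testing against bounded Lipschitz functions shows that $(\xi^\pi,\zeta^\pi)\to(\xi,\zeta)$ in law. Hence a closed set that almost surely contains each $(\xi^\pi,\zeta^\pi)$ almost surely contains $(\xi,\zeta)$.
\end{remark}

\begin{theorem}[Kakutani--Fan--Glicksberg, cf.\ Chapter 17 in \cite{AB}]\label{thm_KFG}
Let $X$ be a non-empty compact convex subset of a locally convex Hausdorff space. Every correspondence from $X$ to itself with closed graph and non-empty convex values has a fixed point.
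\end{theorem}

\begin{theorem}[Knaster--Kuratowski--Mazurkiewicz, cf.\ Chapter 17 in \cite{AB}]\label{thm_KKM}
Let $E_1,\dots,E_n$ be closed subsets of the unit simplex of $\mathbb R^n$. If every point $\lambda$ of the simplex belongs to some $E_i$ with $\lambda_i>0$, then $\bigcap_iE_i\ne\emptyset$.
\end{theorem}

\section{}\label{app_proofs}

\subsection{Proof of Lemma \ref{lemma_ac}}
For bounded $\F_s$-measurable $Z$, Assumption \ref{hp_ac} gives
\begin{equation}\label{eq_kernel}
\E[Z\,|\,\G](\omega')=\int_\Omega Z(\omega)\,q_s(\omega,\omega')\,\pr(d\omega).
\end{equation}

(i) Approximate $q_s$ in $\LL^1(\pr\otimes\pr)$ by finite sums of product functions. On the unit ball, the map \eqref{eq_kernel} is then a uniform limit of weak$^*$ continuous maps of finite rank.

(ii) Let $f\in C([0,T])$ be constant on $[s,T]$ for some finite $s$. Then $\int f\,dA$ is bounded, $\F_s$-measurable and weak$^*$ continuous in $A$. By (i), $A\mapsto\int f\,dm^A$ is continuous in $\LL^1$. Such functions $f$ are dense in $C([0,T])$.

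(iii) By right-continuity, for almost every $\omega'$ we have $F^A_t(\omega')=\int A_t(\omega)q_s(\omega,\omega')\pr(d\omega)$ for all $t\le s$. The right-hand side has no jump at any $t$ with $\E[A_t-A_{t-}]=0$. Take $s=T$ if $T$ is finite, and let $s$ run through the integers otherwise.

(iv) Otherwise, some $G\in\G_s$ of positive probability can be split, for every $n$, into sets $G_1,\dots,G_n\in\G_s$ of equal probability. By Assumption \ref{hp_ac}, the integral of $q_s$ over $\bigcup_iG_i\times G_i$ equals $\pr(G)$. This union has product measure $\pr(G)^2/n$, which contradicts the integrability of $q_s$. \qed

\subsection{Proof of Corollary \ref{cor_convex}}
Define $\Gamma^{m,\mu}$ by replacing $R^{m^\circ}$ with $R^\mu$. Weak convergence of measures implies convergence of their distribution functions almost everywhere, so the required continuity follows by dominated convergence. Assumption \ref{hp_mono}(ii) holds with $N=[0,T]$ if $\gamma=0$, and with $N=[0,T]\cap\{+\infty\}$ otherwise.

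It remains to show that each term of $\Gamma$ contributes a non-positive amount to
\[
J_\mu(A,A)+J_\mu(B,B)-J_\mu(A,B)-J_\mu(B,A).
\]
The term $R^\mu$ contributes zero. The other two are $\G$-measurable, so under the expectation we may replace $dA$ and $dB$ by $dF^A$ and $dF^B$. Put $x:=F^A-F^B$. By Fubini's theorem, the running reward contributes
\[
-\E\int_0^Te^{-\rho s}\big(\ell(s,F^A_s)-\ell(s,F^B_s)\big)\,x_s\,ds\le0 .
\]

Let $\gamma(a,b)=\phi(b)$. We use divided differences, as in the uniqueness argument of \cite{BCZ}. The contribution is $-\E\int_{[0,T]}z_tx_t\,dx_t$, where
\[
z_t:=-e^{-\rho t}\int_0^1\phi'\big(uF^A_t+(1-u)F^B_t\big)\,du
\]
is non-negative and non-increasing. Each level set $I=\{z>c\}$ is an initial interval of $[0,T]$, and
\[
2\int_Ix_t\,dx_t=\Big(\int_Idx_t\Big)^2+\sum_{t\in I}(x_t-x_{t-})^2\ge0 .
\]
Integrating over $c>0$ gives the desired sign.

Finally, let $\gamma=\bar\phi$ and set $Q(B,A):=\E\int_{[0,T]}e^{-\rho t}\bar\phi(r^A_t)\,dF^B_t$. This functional is affine in $B$ and, since $\phi$ is convex, convex in $A$. The function $\Psi(u):=\int_0^u\phi$ is concave, and $d\Psi(F^A_t)=\bar\phi(r^A_t)\,dF^A_t$. Hence
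\[
Q(A,A)=e^{-\rho T}\Psi(1)+\E\int_0^T\rho e^{-\rho t}\,\Psi(F^A_t)\,dt
\]
is concave in $A$. With $C:=\frac12(A+B)$ we obtain
\[
\tfrac12\big(Q(A,A)+Q(B,B)\big)\le Q(C,C)\le\tfrac14\big(Q(A,A)+Q(A,B)+Q(B,A)+Q(B,B)\big),
\]
that is, $Q(A,A)+Q(B,B)\le Q(A,B)+Q(B,A)$. Theorem \ref{thm_mono} now applies. \qed

\begin{thebibliography}{99}

\bibitem{AB} {\sc C.~D. Aliprantis and K.~C. Border}, {\em Infinite Dimensional Analysis}, 3rd ed., Springer, 2006.

\bibitem{ASP} {\sc A.~Anderson, L.~Smith, and A.~Park}, {\em Rushes in large timing games}, Econometrica, 85 (2017), pp.~871--913.

\bibitem{BC} {\sc J.~R. Baxter and R.~V. Chacon}, {\em Compactness of stopping times}, Z. Wahrsch. Verw. Gebiete, 40 (1977), pp.~169--181.

\bibitem{BCZ} {\sc E.~Bayraktar, J.~Cvitani\'c, and Y.~Zhang}, {\em Large tournament games}, Ann. Appl. Probab., 29 (2019), pp.~3695--3744.

\bibitem{Bertucci} {\sc C.~Bertucci}, {\em Optimal stopping in mean field games, an obstacle problem approach}, J. Math. Pures Appl., 120 (2018), pp.~165--194.

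\bibitem{Bismut} {\sc J.-M. Bismut}, {\em Temps d'arr\^et optimal, quasi-temps d'arr\^et et retournement du temps}, Ann. Probab., 7 (1979), pp.~933--964.

\bibitem{BDT} {\sc G.~Bouveret, R.~Dumitrescu, and P.~Tankov}, {\em Mean-field games of optimal stopping: a relaxed solution approach}, SIAM J. Control Optim., 58 (2020), pp.~1795--1821.

\bibitem{Brezis} {\sc H.~Brezis}, {\em \'Equations et in\'equations non lin\'eaires dans les espaces vectoriels en dualit\'e}, Ann. Inst. Fourier, 18 (1968), pp.~115--175.

\bibitem{CDL} {\sc R.~Carmona, F.~Delarue, and D.~Lacker}, {\em Mean field games of timing and models for bank runs}, Appl. Math. Optim., 76 (2017), pp.~217--260; arXiv:1606.03709, whose numbering we follow.

\bibitem{CDD} {\sc A.~Cosso, L.~D'Andolfi, and R.~Dumitrescu}, {\em A new probabilistic approach for mean field games of optimal stopping}, arXiv:2607.21062, 2026.

\bibitem{FP} {\sc G.~Ferrari and A.~Pajola}, {\em Existence of strong randomized equilibria in mean-field games of optimal stopping with common noise}, arXiv:2507.19123, 2025.

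\bibitem{HTZ} {\sc X.~He, X.~Tan, and J.~Zou}, {\em A mean-field version of Bank--El Karoui's representation of stochastic processes}, arXiv:2302.03300, 2023.

\bibitem{HMC} {\sc M.~Huang, R.~P. Malham\'e, and P.~E. Caines}, {\em Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst., 6 (2006), pp.~221--252.

\bibitem{JS} {\sc M.~O. Jackson and J.~M. Swinkels}, {\em Existence of equilibrium in single and double private value auctions}, Econometrica, 73 (2005), pp.~93--139.

\bibitem{JM} {\sc J.~Jacod and J.~M\'emin}, {\em Sur un type de convergence interm\'ediaire entre la convergence en loi et la convergence en probabilit\'e}, in S\'eminaire de Probabilit\'es XV, Lecture Notes in Math. 850, Springer, 1981, pp.~529--546.

\bibitem{LL} {\sc J.-M. Lasry and P.-L. Lions}, {\em Mean field games}, Jpn. J. Math., 2 (2007), pp.~229--260.

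\bibitem{MW} {\sc P.~R. Milgrom and R.~J. Weber}, {\em Distributional strategies for games with incomplete information}, Math. Oper. Res., 10 (1985), pp.~619--632.

\bibitem{Minty} {\sc G.~J. Minty}, {\em Monotone (nonlinear) operators in Hilbert space}, Duke Math. J., 29 (1962), pp.~341--346.

\bibitem{Nutz} {\sc M.~Nutz}, {\em A mean field game of optimal stopping}, SIAM J. Control Optim., 56 (2018), pp.~1206--1221.

\bibitem{NZ} {\sc M.~Nutz and Y.~Zhang}, {\em Mean field contest with singularity}, arXiv:2103.04219, 2021.

\bibitem{OS} {\sc W.~Olszewski and R.~Siegel}, {\em Equilibrium existence in games with ties}, Theor. Econ., 18 (2023), pp.~481--502.

\bibitem{Reny} {\sc P.~J. Reny}, {\em On the existence of pure and mixed strategy Nash equilibria in discontinuous games}, Econometrica, 67 (1999), pp.~1029--1056.

\bibitem{SZ} {\sc L.~K. Simon and W.~R. Zame}, {\em Discontinuous games and endogenous sharing rules}, Econometrica, 58 (1990), pp.~861--872.

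\end{thebibliography}

\end{document}
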